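\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Elementary Proof of the KKT Necessary Conditions for Multiobjective
Optimal Control Problems with Endpoint and Full-Rank Mixed Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the first- and second-order KKT necessary conditions of
Adly and Kien for locally weak Pareto solutions of optimal control problems with
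endpoint and mixed inequality constraints. As in their work, the data are
uniformly smooth near the reference trajectory, the control Jacobian of the mixed
constraints has uniformly full row rank, and a controllability or
Mangasarian--Fromovitz condition holds. A linear feedback solves the linearized
mixed constraints explicitly. One separation in a finite-dimensional space then
yields an affine inequality from which the optimality conditions are read off.
The proof needs no implicit function theorem, no abstract multiplier rule and no
dual of a function space. We illustrate the result on a smart grid model.
\end{abstract}

\section{Introduction}

This paper is concerned with the multiobjective optimal control problem (P):
\begin{align}
&\text{minimize } J(x,u)=\ell(x(1))+\int_0^1L(t,x(t),u(t))\,dt
  \quad\text{subject to}\label{P1}\\
&\dot x(t)=\varphi(t,x(t),u(t))\quad\text{for a.a. }t\in[0,1],\qquad x(0)=x_0,\label{P2}\\
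&h(x(1))\le0,\label{P3}\\
&g(t,x(t),u(t))\le0\quad\text{for a.a. }t\in[0,1].\label{P4}
\end{align}
The state $x\colon[0,1]\to\R^n$ is absolutely continuous and the control $u$ lies
in $L^\infty([0,1],\R^m)$. The maps $\ell$ and $L$ take values in $\R^k$, while
$\varphi$, $h$ and $g$ take values in $\R^n$, $\R^q$ and $\R^r$. Inequalities are
understood componentwise and almost everywhere. For a vector or a vector function
$w$, we write $w\ll0$ if all its components are bounded above by a negative
constant.

Second-order conditions for constrained control problems have a long history; see
Osmolovskii \cite{Osm}, P\'ales and Zeidan \cite{PZ}, Stefani and Zezza \cite{SZ},
and Bonnans and Hermant \cite{BH}. Kien, Tuyen and Yao \cite{KTY} treated several
objectives with a free right endpoint. Adly and Kien \cite{AK} added the
constraint \eqref{P3}. Their main theorem \cite[Theorem 3.1]{AK} assumes a rank
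condition on $g_u$ and one of two constraint qualifications. For each critical
direction at a locally weak Pareto solution, it provides normal multipliers that
satisfy the first-order conditions and a second-order inequality.

There are two standard ways to handle \eqref{P4}. The first, taken in
\cite{AK,KTY}, applies a multiplier rule in Banach spaces; see also \cite{BZ} and
\cite[Proposition 3.53]{BS} for such rules. The multiplier of \eqref{P4} then lies
in $(L^\infty)^*$, and one must prove that it is a function. The second eliminates
the constraint by an implicit function theorem that is uniform in $t$, and applies
a multiplier rule to the reduced problem; see Hestenes \cite{Hes} and, for
first-order conditions, de Pinho and Ilchmann \cite{dPI}. Without mixed
constraints, it is classical to separate a convex set of variations in a
finite-dimensional space. Second-order arguments of this kind are given by Avakov
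and Magaril-Il'yaev \cite{AM} and, for several objectives, by Deng \cite{Deng}.

Our purpose is to show that finite-dimensional separation applies to (P) directly.
Since \eqref{P4} is an inequality, there is no need to solve it exactly. It is
enough to prescribe its second-order variation, and a linear feedback does that.
Only the $k$ objectives and the $q$ endpoint constraints remain to be separated.
The costate and the multiplier of \eqref{P4} are then \emph{defined} from the
separating vector by a linear differential equation, so they are functions from
the start.

The ingredients are known. Parabolic variations are standard \cite{BZ}, and our
Lemma~\ref{lem} is a counterpart of \cite[Lemma 2.1]{AK}, proved here by
Gronwall's inequality. A feedback of the same type is used in \cite{AK} to verify
Robinson's condition, and formula \eqref{theta} below appears there as the density
of an abstract multiplier. Our contribution is to use these two formulas
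\emph{before} separating, which makes the Banach space theory unnecessary. We
obtain the whole of \cite[Theorem 3.1]{AK}, under either of its constraint
qualifications, from Taylor's formula, basic facts on differential equations and
convexity in $\R^{k+q}$.

Section 2 proves the one lemma that we need. Section 3 contains the theorem, its
proof and two examples. The first example shows that the smoothness assumption of
\cite{AK} has to be read uniformly along the trajectory. The second shows that the
separate sufficiency statement \cite[Theorem 3.2]{AK} fails as printed. Section 4
treats the smart grid model of \cite{AK}.

\section{Second-order variations}

Let $X=C([0,1],\R^n)$, $U=L^\infty([0,1],\R^m)$ and $Z=X\times U$, with the uniform
norm. Fix a feasible pair $\bar z=(\bar x,\bar u)$ and put $\bar h=h(\bar x(1))$
and $\bar g(t)=g(t,\bar z(t))$. Primes on $L,\varphi,g$ denote derivatives in
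$z=(x,u)$. We make two smoothness assumptions.

\begin{enumerate}
\item[$(H1)$] For some $\delta>0$, each $\psi\in\{L,\varphi,g\}$ is measurable in
$t$ and $C^2$ in $z$ on the tube $|z-\bar z(t)|<\delta$. On this tube
$\psi,\psi',\psi''$ are bounded and Lipschitz in $z$, uniformly for a.a.\ $t$.
\item[$(H2)$] The maps $\ell$ and $h$ are $C^2$ near $\bar x(1)$.
\end{enumerate}
From now on, derivatives are evaluated at $(t,\bar z(t))$, or at $\bar x(1)$ for
functions of the endpoint.

\begin{definition}
The pair $\bar z$ is a \emph{locally weak Pareto solution} of (P) if some
neighborhood of $\bar z$ in $Z$ contains no feasible $z$ with
$J(z)-J(\bar z)\ll0$.
\end{definition}

Let $\cC_*[\bar z]$ consist of the directions $d=(\tilde x,\tilde u)\in Z$ such that
\begin{enumerate}
\item[$(b_1)$] $\ell'\tilde x(1)+\int_0^1L'd\,dt\le0$;
\item[$(b_2)$] $\dot{\tilde x}=\varphi'd$ and $\tilde x(0)=0$;
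\item[$(b_3)$] $h_i'\tilde x(1)\le0$ whenever $\bar h_i=0$;
\item[$(b_4)$] $g'd\le-c\bar g$ for some constant $c>0$.
\end{enumerate}
Condition $(b_4)$ is the inclusion $g'd\in\operatorname{cone}(K-\bar g)$ of
\cite{AK}, where $K$ is the nonpositive cone of $L^\infty([0,1],\R^r)$. The
\emph{critical cone} $\cC_\infty[\bar z]$ is the closure of $\cC_*[\bar z]$ in $Z$.

We collect the objectives and the endpoint constraints in one map,
\[
f(z)=\big(J(z)-J(\bar z),\,h(x(1))\big)\in\R^{k+q},\qquad
\bar f=f(\bar z)=(0,\bar h)\le0,\qquad f'=f'(\bar z).
\]
If $d\in\cC_*[\bar z]$, then $(b_1)$, $(b_3)$ and $(b_4)$ give, for $c$ large enough,
\begin{equation}\label{crit}
f'd\le-c\bar f,\qquad g'd\le-c\bar g.
\end{equation}
For $d=(\tilde x,\tilde u)$ and $z=(x,u)$ in $Z$, write
\[
\Delta\psi=\psi'z+\tfrac12\psi''(d,d).
\]
For functions of the endpoint, $z$ and $d$ are replaced by $x(1)$ and
$\tilde x(1)$. Thus $\Delta f=(\Delta\ell+\int_0^1\Delta L\,dt,\ \Delta h)$. For
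fixed $d$, these expressions are affine in $z$. If
$z_\eps=\bar z+\eps d+\eps^2z+o(\eps^2)$ in $Z$, then Taylor's formula, $(H1)$ and
$(H2)$ give, uniformly in $t$,
\begin{equation}\label{taylor}
\psi(z_\eps)=\psi(\bar z)+\eps\,\psi'd+\eps^2\Delta\psi+o(\eps^2),
\qquad\psi\in\{\varphi,g,f\}.
\end{equation}

\begin{lemma}\label{lem}
Let $\bar z$ be a locally weak Pareto solution satisfying $(H1)$ and $(H2)$, and
let $d\in\cC_*[\bar z]$. Then no pair $(z,\rho)\in Z\times\R$ satisfies both
\begin{gather}
\dot x=\Delta\varphi,\qquad x(0)=0,\label{var}\\
\Delta f+\rho\bar f\ll0,\qquad\Delta g+\rho\bar g\ll0.\label{strict}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that $(z,\rho)$ is such a pair. For small $\eps>0$, put
$(y_\eps,u_\eps)=\bar z+\eps d+\eps^2z$. By $(b_2)$, \eqref{var} and
\eqref{taylor}, we have $y_\eps(0)=x_0$ and
$\dot y_\eps=\varphi(t,y_\eps,u_\eps)+o(\eps^2)$ uniformly in $t$. The state
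generated by $u_\eps$ is $y_\eps+e$, where
\[
\dot e=\varphi(t,y_\eps+e,u_\eps)-\dot y_\eps,\qquad e(0)=0.
\]
On the ball $|e|\le\delta/2$, the right-hand side is Lipschitz in $e$ with a
constant $\kappa$ independent of $\eps$, so its norm is at most
$\kappa|e|+o(\eps^2)$. By Gronwall's inequality, the local solution is uniformly
$o(\eps^2)$ for as long as it stays in the ball. Hence it never reaches the
boundary, and it exists on $[0,1]$.

The pair $z_\eps=(y_\eps+e,u_\eps)$ therefore satisfies \eqref{P2} and equals
$\bar z+\eps d+\eps^2z+o(\eps^2)$. For $\psi\in\{f,g\}$ and small $\eps$, it
follows from \eqref{crit}, \eqref{taylor}, \eqref{strict} and $\bar\psi\le0$ that
\[
\psi(z_\eps)\le(1-c\eps-\rho\eps^2)\,\bar\psi
+\eps^2(\Delta\psi+\rho\bar\psi)+o(\eps^2)\ll0.
\]
So $z_\eps$ is feasible and strictly improves every objective. As
$z_\eps\to\bar z$, this is a contradiction.
\end{proof}

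\section{Main results}

The rank condition on the mixed constraints is the following.
\begin{enumerate}
\item[$(H3)$] The matrix $R=g_ug_u^T$ satisfies $|\det R|\ge\gamma$ a.e., for some
constant $\gamma>0$.
\end{enumerate}
By Cramer's rule, $Q=g_u^TR^{-1}$ is then essentially bounded, and $g_uQ=I$. For
normality, Adly and Kien assume either the first two of the next conditions, or
the third.
\begin{enumerate}
\item[$(H4)$] There is $S\in L^\infty([0,1],\R^{m\times m_*})$, with $m_*\ge1$,
whose columns form a basis of $\ker g_u$ a.e.
\item[$(H5)$] We have $q=n$ and $\det h'\ne0$, and every point of $\R^n$ is the
endpoint $x(1)$ of a solution of
\begin{equation}\label{ctrl}
\dot x=(\varphi_x-\varphi_uQg_x)x+\varphi_uSv,\qquad x(0)=0,\qquad
v\in L^\infty([0,1],\R^{m_*}).
\end{equation}
\item[$(H4)'$] Some solution $\hat z=(\hat x,\hat u)\in Z$ of $(b_2)$ satisfies
$\bar h+h'\hat x(1)\ll0$ and $\bar g+g'\hat z\ll0$.
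\end{enumerate}
In \cite{AK}, the requirements $q=n$ and $\det h'\neq0$ are in force throughout. We
need them only in $(H5)$. We treat both alternatives through one condition.
\begin{enumerate}
\item[$(CQ)$] Some solution $\hat z=(\hat x,\hat u)\in Z$ of $(b_2)$ satisfies
$\bar h+h'\hat x(1)\ll0$ and $\bar g+g'\hat z\le0$.
\end{enumerate}
Clearly $(H4)'$ implies $(CQ)$. Under $(H4)$ and $(H5)$, take a solution
$(\hat x,v)$ of \eqref{ctrl} with $h'\hat x(1)=-(1,\dots,1)^T$ and put
$\hat u=Sv-Qg_x\hat x$. Then $\hat z$ solves $(b_2)$ and $g'\hat z=0$, so $(CQ)$
holds again.

Given multipliers $\lambda,l,p,\theta$, we put
\[
E=\lambda^T\ell+l^Th,\qquad\cH=\lambda^TL-p(t)^T\varphi+\theta(t)^Tg.
\]
The following statement contains \cite[Theorem 3.1]{AK}.\footnote{We correct two
evident misprints of \cite{AK}: $g_ux$ in place of $g_xx$ in $(b_4)$, and a missing
square in the last term of (iv).}

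\begin{theorem}\label{main}
Let $\bar z$ be a locally weak Pareto solution of {\rm(P)} satisfying
$(H1)$--$(H3)$. Assume $(CQ)$, which holds in particular under $(H4)$ and $(H5)$,
or under $(H4)'$. Then for every $d=(\tilde x,\tilde u)\in\cC_\infty[\bar z]$ there
are $\lambda\in\R^k_+$ with $|\lambda|=1$, $l\in\R^q$, an absolutely continuous
$p\colon[0,1]\to\R^n$ and $\theta\in L^\infty([0,1],\R^r)$ satisfying:
\begin{enumerate}
\item[\rm(i)] (adjoint equation)
\[
\dot p=-\varphi_x^Tp+L_x^T\lambda+g_x^T\theta\ \text{ a.e.},\qquad
p(1)^T=-(\lambda^T\ell'+l^Th');
\]
\item[\rm(ii)] (stationarity in $u$)
\[
L_u^T\lambda-\varphi_u^Tp+g_u^T\theta=0\ \text{ a.e.};
\]
\item[\rm(iii)] (complementarity) for all $i\le q$ and $j\le r$,
\[
l_i\ge0,\quad l_i\bar h_i=0,\qquad\theta_j\ge0,\quad\theta_j\bar g_j=0\ \text{ a.e.};
\]
\item[\rm(iv)] (second-order condition)
\[
\omega(d):=E''(\tilde x(1),\tilde x(1))+\int_0^1\cH''(d,d)\,dt\ge0.
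\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Defining $p$ and $\theta$.} Given any $\mu=(\lambda,l)\in\R^{k+q}$,
substitute
\begin{equation}\label{theta}
\theta=Q^T(\varphi_u^Tp-L_u^T\lambda)
\end{equation}
into (i). This gives a linear terminal value problem for $p$ with bounded
coefficients. It defines an absolutely continuous $p$ and a bounded $\theta$, both
linear in $\mu$. By construction, and because $g_uQ=I$,
\begin{equation}\label{adj}
\dot p^T=\cH_x,\qquad p(1)^T=-E',\qquad\cH_uQ=0.
\end{equation}
Let $d,z\in Z$ be any pair satisfying \eqref{var}. Then
$E'x(1)+\int_0^1(\cH_xx+p^T\dot x)\,dt=0$, since the integrand is the derivative of
$p^Tx$. Consequently
\begin{equation}\label{id}
\mu^T\Delta f+\int_0^1\theta^T\Delta g\,dt
=\Delta E+\int_0^1(\Delta\cH+p^T\dot x)\,dt
=\tfrac12\omega(d)+\int_0^1\cH_uu\,dt.
\end{equation}

\emph{Step 2. Separating in $\R^{k+q}$.} Fix $d\in\cC_*[\bar z]$. Given $v\in U$,
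$w\in L^\infty([0,1],\R^r)$ and $\rho\in\R$, insert the feedback
\begin{equation}\label{feed}
u=v+Q\big(w-\rho\bar g-g_xx-g_uv-\tfrac12g''(d,d)\big)
\end{equation}
into \eqref{var}. The resulting equation for $x$ is linear with bounded
coefficients. It defines a solution $z=(x,u)\in Z$ of \eqref{var} that is affine in
$(v,w,\rho)$. Multiplying \eqref{feed} by $g_u$ gives
\begin{equation}\label{w}
\Delta g+\rho\bar g=w.
\end{equation}
As $(v,w,\rho)$ ranges over the triples with $w\ll0$, the vectors
$\Delta f+\rho\bar f$ form a nonempty convex set $C\subset\R^{k+q}$. By
Lemma~\ref{lem}, $C$ is disjoint from the open negative orthant $N$. Disjoint
nonempty convex sets in a finite-dimensional space are separated by a hyperplane
\cite[Theorem 11.3]{Roc}, so some unit vector $\mu=(\lambda,l)$ satisfies
$\sup_{y\in N}\mu^Ty\le\inf_{y\in C}\mu^Ty$. The supremum is finite, so $\mu\ge0$
and the supremum is $0$.

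Take $p$ and $\theta$ from Step 1. Since $\cH_uQ=0$, \eqref{feed} gives
$\cH_uu=\cH_uv$. By \eqref{id} and \eqref{w}, the inequality
$\mu^T(\Delta f+\rho\bar f)\ge0$ becomes
\begin{equation}\label{key}
\tfrac12\omega(d)+\int_0^1\cH_uv\,dt-\int_0^1\theta^Tw\,dt
+\rho\Big(l^T\bar h+\int_0^1\theta^T\bar g\,dt\Big)\ge0.
\end{equation}
This holds for all $v$, all $\rho$ and all $w\ll0$, and by continuity for all
$w\le0$.

\smallskip
\emph{Step 3. Reading off the conditions.} Taking $(v,w,\rho)=0$ in \eqref{key}
gives (iv). Now vary one parameter at a time, keeping the other two equal to zero.
The choice $v=-s\cH_u^T$ with $s\to+\infty$ gives $\cH_u=0$, which is (ii). The
choice $w_j=s\min(\theta_j,0)$ with $s\to+\infty$ gives $\theta\ge0$. Since $\rho$
is arbitrary,
\begin{equation}\label{comp}
l^T\bar h+\int_0^1\theta^T\bar g\,dt=0.
\end{equation}
All the products $l_i\bar h_i$ and $\theta_j\bar g_j$ are nonpositive, so they
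vanish. This proves (i)--(iv) with $\mu\ge0$ and $|\mu|=1$, for
$d\in\cC_*[\bar z]$.

For $d\in\cC_\infty[\bar z]$, take $d_\nu\in\cC_*[\bar z]$ with $d_\nu\to d$. Along
a subsequence, the associated unit vectors $\mu_\nu$ converge to a unit vector
$\mu\ge0$. The functions $p_\nu$ and $\theta_\nu$ depend linearly on $\mu_\nu$, so
they converge uniformly to the functions defined by $\mu$ in Step 1. Hence
(i)--(iv) hold for $d$ and $\mu$.

\smallskip
\emph{Step 4. Showing that $\lambda\ne0$.} Suppose that $\lambda=0$, so that
$l\ge0$ and $|l|=1$. Apply \eqref{id} with $(0,\hat z)$ in place of $(d,z)$, where
$\hat z$ is given by $(CQ)$. The right-hand side vanishes by (ii). Adding
\eqref{comp}, we get
\[
l^T\big(\bar h+h'\hat x(1)\big)+\int_0^1\theta^T(\bar g+g'\hat z)\,dt=0.
\]
The first term is negative and the second is nonpositive, a contradiction.
Dividing $(\lambda,l,p,\theta)$ by $|\lambda|$ completes the proof.
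\end{proof}

\begin{remark}
The table lists the tools used in the proof in \cite{AK} and what replaces each of
them.
\begin{center}
\begin{tabular}{@{}p{0.54\textwidth}p{0.38\textwidth}@{}}
\toprule
Proof in \cite{AK} & Proof above\\
\midrule
Lyusternik's theorem & Gronwall's inequality\\
Open mapping theorem and separation in a Banach space & Separation in $\R^{k+q}$\\
Riesz representation and Stieltjes integration & A linear equation defining $p$\\
Representation of an element of $(L^\infty)^*$ by a density & Definition \eqref{theta}\\
Pointwise description of a normal cone in $L^\infty$ & Varying $w$ and $\rho$ in \eqref{key}\\
Weak$^*$ compactness of multipliers and Berge's theorem & Compactness of the unit sphere\\
Robinson's condition and two normality arguments & One direction $\hat z$ in \eqref{id}\\
\bottomrule
\end{tabular}
\end{center}
Compared with the elimination method, we make no nonlinear change of variables.
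There is thus no reduced problem, and no second derivatives have to be carried
back from it.
\end{remark}

The two examples below explain the scope of Theorem~\ref{main}. They play no part
in its proof.

\begin{example}[The tube in $(H1)$]
In \cite{AK}, the Lipschitz estimates are imposed on bounded subsets of an open set
$\Omega$ containing the trajectory, together with bounds at the origin. We
understand $\Omega$ to contain the origin and a uniform neighborhood of the
trajectory, which gives $(H1)$. The proof in \cite{AK} needs the same reading when
it asserts that the data define $C^2$ maps near $\bar z$ in $Z$.

Without uniformity, the conclusion can fail. Take $k=n=q=r=1$, $m=2$, $x_0=0$,
$\varphi=u_2$, $J=x(1)$ and $h=x-1$. Let $g=u_1+t-2$ on $D=\{|x|<u_1-1\}$ and $g=1$
elsewhere. Let $\Omega$ be the union of $D$ and the open ball of radius $1/2$ about
the origin. Put $\bar x=0$, $\bar u(t)=(2-t,0)$ for $t<1$, and $\bar u(1)=(2,0)$.
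This trajectory lies in $\Omega$, and the data satisfy the required estimates
there. Conditions $(H2)$, $(H3)$ and $(H4)'$ hold, the last with $\hat u=(-1,0)$.
Every feasible pair has $|x(t)|\le1-t$ and hence $J=0$, so $\bar z$ is optimal. But
(iii) gives $l=0$, (i) gives $p=-\lambda$, and (ii) gives $p=0$. Hence $\lambda=0$.
\end{example}

\begin{example}[Sufficient conditions]
The separate statement \cite[Theorem 3.2]{AK} asserts local optimality under
$(H1)$--$(H3)$, (i)--(iii), positivity of $\omega$ on the nonzero $L^2$ critical
directions, and uniform positive definiteness of $\lambda^TL_{uu}$. These
hypotheses do not suffice. Let all dimensions equal $1$, and take
\[
x_0=0,\quad\ell=x,\quad L=u^2,\quad\varphi=(t-1)u^2-u^3,\quad h=x-1,\quad
g=u-1,\quad\bar z=0.
\]
Conditions (i)--(iii) hold with $(\lambda,l,p,\theta)=(1,0,-1,0)$. Moreover
$L_{uu}=2$, and $\omega(d)=2\int_0^1t\tilde u^2\,dt>0$ for every nonzero solution
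of $(b_2)$ with $\tilde u\in L^2$. On feasible pairs, however,
$J=\int_0^1(tu^2-u^3)\,dt$. The controls $u=\eps\chi_{[0,\eps]}$ with $0<\eps<1$
are feasible, tend to $0$ uniformly as $\eps\to0$, and give $J=-\eps^4/2<0$. So
$\bar z$ is not locally optimal. Here $L_{uu}$ is uniformly positive, but
$\cH_{uu}=2t$ is not.
\end{example}

\section{Application to sustainable energy management}

The smart grid model of \cite[Section 4]{AK} has $n=m=r=3$ and $q=1$. Its four
objectives are linear or quadratic with constant coefficients. Its dynamics and
constraints are
\begin{gather*}
\dot x_1=\eta(u_1+u_2+u_3-x_2),\qquad\dot x_2=a(t,x_2)+b(t)^Tu,\qquad
\dot x_3=\alpha_3u_3,\\
x_1(1)\le x_1^{\max},\qquad u_1\le u_1^{\max},\qquad u_2\le u_2^{\max},\qquad
tu_1+tu_2+u_3\le\beta(t).
\end{gather*}
We assume that $\eta>0$, that $b$ and $\beta$ are bounded and measurable, and that
$a$ has the regularity required in $(H1)$. Then $(H1)$ and $(H2)$ hold. The matrix
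$g_u$ is triangular with unit diagonal, so $\det R=1$ and $(H3)$ holds. Here $h'$
is not square, which Theorem~\ref{main} allows.

The second inequality in $(CQ)$ is not strict, so we may use a control supported on
a short interval. Take $\hat u=(0,0,-\chi_{[1-\tau,1]})$ and let $\hat x$ solve
$(b_2)$. Then $g'\hat z=\hat u\le0$. The component $\hat x_2$ vanishes on
$[0,1-\tau]$ and is $O(\tau)$ afterwards. Hence
\[
\hat x_1(1)=-\eta\tau+O(\tau^2)<0
\]
for small $\tau>0$, and $(CQ)$ holds. Under these assumptions, Theorem~\ref{main}
applies at every locally weak Pareto solution of the model.

\end{document}
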